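# A Short Proof for Maximum Selection with Adaptive Adversarial Comparators

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximum selection among $n$ numbers using a comparator that is correct when its two inputs differ by more than $1$ and is otherwise controlled by an adaptive adversary. Acharya, Falahatgar, Jafarpour, Orlitsky, and Suresh proved that $O(n\log(1/\epsilon))$ comparisons suffice to find an input within $2$ of the maximum with probability greater than $1-\epsilon$.

We give a short proof of their theorem using a simpler algorithm. Every input gets $k$ lives, and every round uses one random pairing and one random pivot. Counting lost lives shows that the algorithm never makes more than $3kn$ comparisons. A one-step induction shows that it errs with probability at most $2^{-k}$. The proof uses no concentration inequality and no earlier result.

## 1 Introduction

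### 1.1 Background and motivation

With reliable comparisons, the largest of $n$ numbers can be found by repeatedly comparing two of them and discarding the loser. Many comparisons, however, are reliable only when the two values are well apart. A person may fail to distinguish two similar stimuli, and a biased referee may decide a match between similar teams. Ajtai, Feldman, Hassidim, and Nelson [AFHN15] modeled this by letting an adversary decide every comparison between close values. Small errors can then accumulate, and discarding every loser may leave a number far below the maximum.

The model also arises in density estimation. Given samples from an unknown distribution, the Scheffé test [DL01] selects the closer of two candidate distributions whenever their distances from it differ by more than a factor of $3$, up to sampling error. On a logarithmic scale this is an adversarial comparator, and an additive error of $2$ in maximum selection becomes a factor of $9$ in distance [AFJOS16].

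The main theorem of [AFJOS16] states that additive error $2$ is achievable with linearly many comparisons, even when the adversary adapts to the algorithm's queries. This note gives a simpler proof.

### 1.2 Organization

Section 2 defines the model. Section 3 reviews earlier work and compares the two proofs. Section 4 contains the algorithm and its complete analysis.

## 2 Notations and Preliminaries

The input is a multiset $\mathcal X=\{x_1,\dots,x_n\}$ of real numbers, fixed in advance and unknown to the algorithm. Inputs with equal values are treated as distinct items, and $x^*$ denotes one fixed item of maximum value. Logarithms are to base $2$.

A *query* compares two inputs and declares that one of them *beats* the other. If their values differ by more than $1$, the larger wins. Otherwise an adversary picks the winner. In either case,

$$x \text{ beats } y \quad\Longrightarrow\quad x\ge y-1. \tag{1}$$

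The adversary is *adaptive*: it knows the inputs, the algorithm, and all earlier queries and answers. We also let it see every random choice made so far, and answer a repeated query differently each time.

**Definition 1.** An input $x$ is a *$t$-approximation* of $x^*$ if $x\ge x^*-t$.

For an algorithm $\mathcal A$, let $q_n^{\mathcal A,\mathrm{adpt}}$ be its expected number of queries, and let $\mathcal E_n^{\mathcal A,\mathrm{adpt}}(t)$ be the probability that its output is not a $t$-approximation. Both are maximized over inputs and adaptive adversaries.

Let
$$\mathcal X^*=\{x\in\mathcal X: x\ge x^*-1\},$$
and call its members *good*. The item $x^*$ is good, and by (1) **only a good input can beat $x^*$**.

## 3 Previous and new results

The approximation $2$ cannot be improved. If the values $0,1,2$ beat one another cyclically, they are indistinguishable, so for $t<2$ no algorithm can guarantee error probability below $1/3$ [AFHN15, AFJOS16].

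Ajtai et al. [AFHN15] showed that a deterministic $2$-approximation requires $\Omega(n^{4/3})$ queries and can be found with $O(n^{3/2})$. They also gave a randomized $3$-approximation with $O(n)$ queries, and asked about a linear $2$-approximation.

Acharya et al. [AFJOS16] observed that quick-select always returns a $2$-approximation, but that an adaptive adversary can force $\binom n2$ queries by making each pivot lose to all other inputs. They answered the question with an algorithm, COMB, that combines quick-select with knock-out rounds (Theorem 15 of the arXiv version). We know of no other proof of this theorem. Later work on the model includes a $3$-approximation in few parallel rounds [GKK+20] and $4$-approximate sorting [Tre23].

We prove the guarantees of COMB for a different algorithm, LIVES. Table 1 lists the bounds.

| algorithm | approximation | error probability | queries, at most |
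|---|---|---|---|
| deterministic [AFHN15] | $2$ | $0$ | $2n^{3/2}$ |
| randomized [AFHN15] | $3$ | $\le n^{-c}$ | $O_c(n)$ |
| quick-select [AFJOS16] | $2$ | $0$ | $\binom n2$ |
| COMB [AFJOS16] | $2$ | $<\epsilon$ | $177\,n\log\frac1\epsilon$ |
| LIVES (Theorem 5) | $2$ | $<\epsilon$ | $3n\left(\log\frac1\epsilon+1\right)$ |

*Table 1: Maximum selection against an adaptive adversary.*

COMB works in phases. Phase $i$ runs a batch of pivot steps and tests whether the set has shrunk by a third. If not, it runs $\Theta((4/3)^i\log\frac1\epsilon)$ random pairings and keeps the inputs that win more than three quarters of them. The analysis uses Markov's inequality to show progress, splits into cases according to whether the fraction of good inputs exceeds $1/8$, applies a Chernoff bound, and sums the errors over the phases. Our proof needs none of these steps.

Several of our ingredients come from earlier work.

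- Lemma 3, which says that one good pivot suffices, is the pivot argument of [AFHN15] and [AFJOS16].
- The combination of random pivots with random pairings is from [AFJOS16], as is the bound on the chance that $x^*$ is paired with a good input.
- The principle that good inputs are either easy to sample or unlikely to meet $x^*$ appears in [AFHN15], [DK14], and [AFJOS16], each time with a threshold between the two cases.
- Eliminating a player after $k$ losses is the classical multiple-elimination tournament. Counting losses in this way also underlies maximum selection with a bounded number of wrong answers [RGL87].

What is new is to draw one pivot and one pairing from the same set in every round, and to carry losses over from round to round. The two probabilities in the third item can then be compared directly, without a threshold.

## 4 Knock-out and quick-select with lives

The algorithm keeps a set $S$ of surviving inputs. A *pairing* of $S$ is a collection of $\lfloor |S|/2\rfloor$ disjoint pairs from $S$.

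> **Algorithm LIVES**
>
> **input:** $\mathcal X$ and an integer $k\ge1$
>
> give every input $k$ lives, and let $S=\mathcal X$
>
> **while** $S\neq\emptyset$, play a round:
>
> 1. choose a pivot $p\in S$ and a pairing of $S$, both uniformly at random
> 2. compare the two inputs of each pair, and take one life from the loser
> 3. compare $p$ with every other input in $S$
> 4. keep in $S$ only the inputs that beat $p$ in step 3 and still have a life
>
> **output:** the last pivot

Step 4 always removes the pivot, so the algorithm stops within $n$ rounds.

The idea is that the lives lost in step 2 pay for all the queries. Moreover, in every round, the pivot is at least as likely to be good as $x^*$ is to lose a life. Hence $x^*$ is unlikely to lose all its lives before a good pivot appears. We begin with the query count.

**Lemma 2.** *Every execution of LIVES makes at most $3kn$ queries.*

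*Proof.* A round with $|S|=m$ takes away $\lfloor m/2\rfloor$ lives and makes $\lfloor m/2\rfloor+(m-1)\le 3\lfloor m/2\rfloor$ queries. There are only $kn$ lives in total. ∎

**Lemma 3.** *If some pivot is good, the output is a $2$-approximation of $x^*$.*

*Proof.* Let $p$ be a good pivot. The output is either $p$ or a later pivot, and every later pivot has beaten $p$. By (1), the output is at least $p-1\ge x^*-2$. ∎

It remains to show that a good pivot is likely.

**Lemma 4.** *Against any adaptive adversary, the probability that no pivot is good is at most $2^{-k}$.*

*Proof.* Condition on any history up to the start of a round in which $x^*$ is in $S$ and has $\ell\ge1$ lives. We show by induction on $m=|S|$ that, with probability at most $2^{-\ell}$, no pivot from this round on is good. The lemma is this statement for the first round.

If $m=1$, the pivot is $x^*$, which is good. Let $m\ge2$, and let $g$ be the number of good inputs in $S$. Let $A$ be the event that this round's pivot is not good, and $B$ the event that $x^*$ loses a life in this round.

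Whatever the adversary does, $B$ can occur only if $x^*$ is paired with one of the other $g-1$ good inputs. By symmetry, each other input in $S$ is its partner with probability at most $1/(m-1)$. Therefore

$$\Pr(B)\le\frac{g-1}{m-1}\le\frac gm=1-\Pr(A). \tag{2}$$

If $A$ occurs, then $x^*$ is not the pivot and beats it in step 3. So $x^*$ moves on to a smaller set, unless it has just lost its last life. By induction, the conditional probability that no later pivot is good is at most $2^{-\ell}$ on $A\setminus B$, and at most $2^{-(\ell-1)}$ on $A\cap B$. (For $\ell=1$ the second bound equals $1$ and holds trivially.) The probability that no pivot from this round on is good is thus at most

$$2^{-\ell}\Pr(A\setminus B)+2\cdot2^{-\ell}\Pr(A\cap B)\;\le\;2^{-\ell}\big(\Pr(A)+\Pr(B)\big)\;\le\;2^{-\ell},$$

where the last inequality is (2). ∎

The three lemmas give the main theorem of [AFJOS16].

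**Theorem 5.** *Let $n\ge1$ and $0<\epsilon<1$, and run LIVES with $k=\lfloor\log\frac1\epsilon\rfloor+1$. Against any adaptive adversary, it makes at most $3n(\log\frac1\epsilon+1)$ queries in every execution, and outputs a $2$-approximation of $x^*$ with probability greater than $1-\epsilon$. In particular, for $\epsilon\le\frac12$,*

$$q_n^{\mathrm{LIVES},\mathrm{adpt}}\le 6n\log\tfrac1\epsilon
\qquad\text{and}\qquad
\mathcal E_n^{\mathrm{LIVES},\mathrm{adpt}}(2)<\epsilon .$$

*Proof.* Lemma 2 gives the query bound. By Lemmas 3 and 4, the error probability is at most $2^{-k}<\epsilon$. ∎
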